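# The Exact Trade-off Between Accuracy and Communication for Node Prediction on Partitioned Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a graph is split across machines, compressing the exchanged activations saves communication and costs accuracy. We determine this trade-off exactly in the contextual model with directed Gaussian edge weights and scalar labels. Each machine stores the features and incoming edges of its nodes, and bits are broadcast and counted once. The partition is independent of the data and has $o(n)$ parts of $o(n)$ nodes each. For every budget of $R$ nats per node, we identify the limit as $n\to\infty$ of the smallest loss attainable by any protocol, with no restriction on architecture, computation or number of rounds. The limit is the value of an optimization problem on a single node. For Gaussian labels and features we solve this problem in closed form. In that case one graph neural network, which sends its activations in small increments, comes arbitrarily close to the optimum at all budgets simultaneously. For two balanced classes with weak Gaussian features and a supercritical graph, we find the exact leading term of the cost of classification.

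## I. Introduction

Graph neural networks (GNNs) alternate aggregation over neighbors with a nonlinearity at each node. If the graph is stored on several machines, every aggregation moves activations between them. Under a random partition nearly every node lies on a boundary, so this traffic grows with the whole graph.

Cerviño, Turja, Mostafa, Himayat and Ribeiro [1] compress these activations, heavily at first and less as training proceeds. They plot accuracy against the amount of data sent and find that their curve lies above those of the fixed rates they test, at every budget. This leaves a basic question open. How high can that curve be, and can one method attain it at every budget?

A convergence analysis cannot answer this, because a competing method may change the architecture, the code and the number of rounds. We answer it in a standard statistical model, against all protocols.

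Two facts determine the answer. First, a node's edges are informative only to the extent that its neighbors' labels are known. Each bit therefore improves what the other machines can say next. Second, a machine with $o(n)$ nodes cannot use its edges in any better way on a budget linear in $n$. Proving the second fact is the main work of the paper.

Our contributions, all in the model of Section II, are as follows.

1. We characterize the optimal loss at every budget, over all interactive protocols, by a problem on one node (Theorem 1).
2. We give a GNN whose accuracy, as a function of the budget, is at least that given by an explicit differential equation (Theorem 2).
3. For Gaussian labels and features, we prove that this equation is the exact optimum and solve it (Theorem 3).
4. We treat two balanced classes with Gaussian features of signal-to-noise ratio (SNR) $h\to0$ and graph SNR $\lambda>1$. Every fixed accuracy between chance and that of uncompressed message passing costs $(1+o(1))\log(1/h)/(2(\lambda-1))$ nats per node (Theorem 4).

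## Related work

**Compressed and stale activations.** The analyses in [1]–[3] bound the convergence of particular distributed GNN methods. They do not bound what other methods can achieve with the same communication. Sending changes of activations, as we do, appears in [4] for pipeline training.

**Message passing.** Our model is a directed version of the Gaussian model commonly used in place of the contextual stochastic block model at large degree [5]. Celentano, Montanari and Wu [6] prove that approximate message passing (AMP) is optimal among first-order methods with a given number of iterations.

The closest work is by Zhu, Baron and Beirami [7]. They optimize the coding rate per iteration in a multi-processor AMP scheme for linear inverse problems, assuming a lossy state evolution. Their optimum is within that scheme, whereas ours is over all protocols. Jain, Koehler, Liu and Mossel [8] show that messages of bounded size cannot reach the reconstruction threshold on trees.

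**Communication lower bounds.** Bounds for interactive estimation [9], [10], tensor PCA [11] and directed planted clique [12] concern orders of growth. Hadar, Liu, Polyanskiy and Shayevitz [13] obtain a sharp constant for two parties estimating one correlation. We know of no earlier exact curve of loss against communication for a graph model with unrestricted interaction.

**Proof techniques.** The converse uses Föllmer's drift [14], Eldan's idea of describing a measure through a small set of gradients [15], and an energy increment as in Frieze and Kannan [16]. One step adapts the Fisher information argument of [10]. Achievability uses Bolthausen's conditioning [17] and channel simulation [18]. The entropy-power recursion comes from sequential source coding [19].

## II. Node Prediction on a Partitioned Graph

Node $i\in\{1,\dots,n\}$ has a hidden label $x_i\in\mathbb R$ and a feature $f_i\in\mathbb R^d$. The pairs $(x_i,f_i)$ are independent copies of $(X,F)$. The edge from $j$ to $i$ has weight

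$$Y_{ij}=\sqrt{\lambda/n}\;x_ix_j+G_{ij},$$

where $\lambda>0$ and the $G_{ij}$ are independent standard Gaussians. The law of $(X,F)$ and the number $\lambda$ are fixed and known. Logarithms are natural.

**Assumption 1.** All moments of $X$ are finite, $\mathbb EX^2=1$, and $I(X;F)<\infty$. The variable $\mathbb E[X\mid F]$ is not almost surely zero, and $X$ is not a function of $F$.

For finitely many classes this includes semi-supervised learning, since $F$ may reveal the label with a fixed probability below one.

We identify each machine with its set of nodes $A$. It stores $D_A=(f_A,Y_A)$, the features and the rows of $Y$ indexed by $A$.

**Assumption 2.** The partition is fixed before the data are drawn. It has $o(n)$ parts, and $\max_A|A|=o(n)$.

A balanced random partition qualifies whenever the number of machines is $o(n)$ and tends to infinity, however slowly.

**Assumption 3.** Either the loss is $\ell(x,\hat x)=(x-\hat x)^2$, or predictions lie in a finite set and $\ell$ is bounded and continuous in $x$.

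### A. Protocols

**Definition 1 (Protocol).** At each step one machine, determined by the public record, broadcasts a bit. The bit may depend on its data, on earlier bits, and on private and shared randomness. At the end, each machine outputs predictions $\hat x_i$ for its own nodes. The protocol has *budget* $R$ if it never sends more than $nR/\log 2$ bits.

Let $\mathrm{Err}_n(R)$ be the infimum of $\mathbb E\,n^{-1}\sum_i\ell(x_i,\hat x_i)$ over protocols with budget $R$. Any procedure that trains a GNN and evaluates it within this budget is such a protocol.

## III. The Optimal Loss at Every Budget

Consider a single node that observes $F$ and the process

$$S_\gamma=\gamma X+W_\gamma,\qquad \gamma\ge0,$$

where $W$ is an independent Brownian motion. Define

$$\mathrm{risk}(\gamma)=\inf_g\mathbb E\,\ell\big(X,g(F,S_\gamma)\big),\qquad z_q=\mathbb E[X\mid F,S_{\lambda q}],\qquad \psi(q)=\mathbb Ez_q^2 .$$

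The node sends messages, and it may read further along $S$ as those messages reveal more about $X$.

**Definition 2 (Schedule).** Let $U_1,\dots,U_K$ be finite-valued variables, jointly distributed with $(X,F,S)$. Their *overlaps* are

$$q_k=\mathbb E\big(\mathbb E[X\mid U_{\le k}]^2\big),\qquad q_0=(\mathbb EX)^2 .$$

They form a *schedule* if, for every $k$, the tuple $U_{\le k}$ is conditionally independent of $(X,S)$ given $F$ and $(S_\gamma)_{\gamma\le\lambda q_{k-1}}$. The *rate* of the schedule is $I(F,S;U_{\le K})$.

Let $q_{\rm opt}(R)$ be the supremum of $q_K$ over schedules of any length with rate at most $R$.

**Theorem 1 (Exact trade-off).** *Under Assumptions 1–3, for every $R>0$,*

$$\lim_{n\to\infty}\mathrm{Err}_n(R)=\mathrm{risk}\big(\lambda\,q_{\rm opt}(R)\big).$$

*Proof.* See Appendices C and D. ∎

In particular, the optimum is the same for all partitions that satisfy Assumption 2.

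The lower bound must handle messages that hash many rows together and become meaningful only much later. We show that each transcript constrains the noise only along directions represented in a list of $e^{o(n)}$ vectors. From these lists we build a growing subspace, and the projection of $x$ onto it plays the role of the public estimate. Its coordinates, read at a typical node, yield a schedule.

## IV. Incremental Compression of Activations

The following GNN has a step size $\alpha\in(0,1)$. We first define its messages on a single node. Let $\mu_k=\mathbb E[X\mid U_{\le k}]$ and $\Delta_k=\psi(q_{k-1})-q_{k-1}$. The message $U_k$ is a finite quantization of

$$z_{q_{k-1}}-\mu_{k-1}+\mathcal N\big(0,(1-\alpha)\Delta_k/\alpha\big).\tag{1}$$

The quantizer is chosen fine enough that $q_k\ge q_{k-1}+\alpha(1-\alpha)\Delta_k$.

**Algorithm 1.** Start from the public vector $m_0=(\mathbb EX)\mathbf 1$. For $k=1,2,\dots$:

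1. Each machine computes its entries of $s=\sqrt{\lambda/n}\,Ym_{k-1}$.
2. It computes the activations $\mathbb E[X\mid F=f_i,\ S_{\lambda q_{k-1}}=s_i]$ of its nodes.
3. It conveys the messages (1) for blocks of its nodes, using the code (T3) of Appendix A.
4. All machines set $(m_k)_i=\mathbb E[X\mid U_{\le k}=U_{i,\le k}]$.

When the budget is spent, each machine aggregates the last completed public vector and predicts from $(f_i,s_i)$.

### A. Accuracy as a Function of the Budget

Let $\bar q$ solve

$$\frac{d\bar q}{dR}=2\big(\psi(\bar q)-\bar q\big),\qquad \bar q(0)=q_0 .\tag{2}$$

Let $q_*$ be the smallest fixed point of $\psi$ in $[q_0,1]$. It is the limit of $q_k=\psi(q_{k-1})$, the state evolution of uncompressed message passing.

**Theorem 2 (One network for all budgets).** *Under Assumptions 1–3, we have $\bar q(R)\le q_{\rm opt}(R)\le q_*$, and $\bar q(R)\to q_*$ as $R\to\infty$. For every $\eta>0$ there is one instance of Algorithm 1, of depth independent of $n$, with the following property. Halted at any budget $R>0$, it has asymptotic loss at most $\mathrm{risk}(\lambda\bar q(R))+\eta$.*

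*Proof.* See Appendix E. ∎

## V. Explicit Curves

### A. Gaussian Labels

**Theorem 3 (Closed form).** *Let $X\sim\mathcal N(0,1)$ and $F=\sqrt h\,X+\mathcal N(0,1)$ with $h>0$. Under Assumption 2 and squared loss, $q_{\rm opt}=\bar q$ and*

$$\lim_{n\to\infty}\mathrm{Err}_n(R)=\frac1{1+h+\lambda\bar q(R)} .$$

*Let $q_-<0<q_+$ be the roots of $\lambda q^2+(1+h-\lambda)q-h$. Then $q=\bar q(R)\in(0,q_+)$ is determined by*

$$R=\frac{(1+h+\lambda q_+)\log\frac{q_+}{q_+-q}+(1+h+\lambda q_-)\log\frac{q-q_-}{-q_-}}{2\lambda(q_+-q_-)} .\tag{3}$$

*Proof.* See Appendix E. ∎

For $h=1$ and $\lambda=2$, the optimal error starts at $0.5$. It is about $0.342$ at one bit per node and $0.307$ at two bits, and it tends to about $0.293$.

By Theorem 2, Algorithm 1 follows this whole curve to any desired precision. Its relative compression error, $1-\bar q/\psi(\bar q)$, falls from one to zero. This supports the proposal of [1] that compression should weaken over time, and (2) gives the optimal pace.

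Reusing earlier messages matters. If every layer encodes its activation from scratch with an ideal Gaussian code of rate $r_k$, the single-node recursion becomes $q_k=(1-e^{-2r_k})\psi(q_{k-1})$. By concavity of $\psi$, the gap $\delta_k=q_+-q_k$ then satisfies $\delta_k\ge c\,\delta_{k-1}+c\,e^{-2r_k}$ for some $c\in(0,1)$. A fixed rate therefore leaves a permanent gap.

Variable rates in this recursion satisfy $\delta_K\ge c^Kq_+$ and $\delta_K\ge c^{j+1}e^{-2r_{K-j}}$. Reaching a gap $\delta$ thus costs $\Omega(\log^2(1/\delta))$, the scaling found in [7]. By (3), the optimum is $\Theta(\log(1/\delta))$.

### B. Two Classes

Let $X$ be uniform on $\{\pm1\}$, let $F=\sqrt h\,X+\mathcal N(0,1)$, and use the classification loss. Theorem 1 gives the error $\Phi\big(-\sqrt{h+\lambda q_{\rm opt}(R)}\big)$, where $\Phi$ is the normal distribution function. For $\lambda>1$, let $q_\circ$ be the smallest positive fixed point of $\psi$ at $h=0$.

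**Theorem 4 (Weak features).** *Under Assumption 2, fix $\lambda>1$ and a target error $e$ with $\Phi(-\sqrt{\lambda q_\circ})<e<1/2$. Then, as $h\downarrow0$,*

$$\inf\Big\{R:\lim_{n\to\infty}\mathrm{Err}_n(R)\le e\Big\}=(1+o(1))\,\frac{\log(1/h)}{2(\lambda-1)} .$$

*Algorithm 1 attains this leading term.*

*Proof.* See Appendix E. ∎

## VI. Conclusion

In the directed Gaussian model with broadcast communication, the best loss at every linear budget is determined by a problem on one node. For Gaussian labels and features the solution is a differential equation, and a single GNN follows it.

Several cases are not covered. The converse needs each edge to be stored on one machine, so it does not apply to undirected edges known at both ends. We prove no transfer to sparse graphs, and no exact curve for point-to-point links or a bounded number of machines.

The limit $q_*$ is that of message passing along incoming edges. A centralized estimator could also use outgoing edges. Aggregating those in the usual way, as a backward pass does, takes a vector of length $n$ from every machine, which exceeds every linear budget.

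## Appendix A. Standard Tools

Besides the Pinsker and Donsker–Varadhan inequalities, we use the following facts.

**(T1)** For probability measures $P,P'$ and an event $E$, we have $P(E)\log(1/P'(E))\le \mathrm{KL}(P\|P')+\log2$.

**(T2)** [14] Let $W$ be a standard Brownian motion in a Euclidean space, with $p=\mathbb P(W_1\in C)>0$. Let $v_s$ be $\nabla_z\log\mathbb P(z+W_{1-s}\in C)$ evaluated at $z=W_s$. Conditionally on $W_1\in C$, the vector $W_1-\int_0^1v_s\,ds$ is standard Gaussian, and $\mathbb E\int_0^1\|v_s\|^2ds=2\log(1/p)$.

**(T3)** [18] Let $P'$ be a public law on a finite set, and let the sender know a law $P\ll P'$. With shared randomness, the sender can convey an exact sample of $P$ by a prefix-free word. Its expected length in nats is at most $\kappa+O(\log(\kappa+2))$, where $\kappa=\mathrm{KL}(P\|P')$.

**(T4)** [20] Let $\mathsf N(V\mid U)=e^{2\mathsf h(V\mid U)}/(2\pi e)$, where $\mathsf h$ is differential entropy. Adding to $V$ a Gaussian of variance $v$, independent of $(V,U)$, raises $\mathsf N(V\mid U)$ by at least $v$. Also $\mathsf N(V\mid U)\le\mathbb E\,\mathrm{Var}(V\mid U)$.

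**(T5)** [21] We have $\psi'(q)=\lambda\,\mathbb E[\mathrm{Var}(X\mid F,S_{\lambda q})^2]$, so $\psi$ is nondecreasing and Lipschitz.

The pair $(F,S_\gamma)$ is sufficient for $X$ given $F$ and the path up to $\gamma$. The function $\mathrm{risk}$ is therefore nonincreasing. It is continuous, by (T5) for squared loss and by continuity in total variation for bounded loss.

## Appendix B. Continuity of the Single-Node Problem

A *$\rho$-schedule* is defined as in Definition 2, with $\lambda(q_{k-1}+\rho)$ in place of $\lambda q_{k-1}$. Let $q_{\rm opt}^\rho(R)$ be the corresponding supremum. The rate equals $\sum_kR_k$, where $R_k=I(X,F,S;U_k\mid U_{<k})$. Sufficiency gives

$$\mathbb E[X\mid U_{\le k}]=\mathbb E[z_q\mid U_{\le k}]\qquad\text{for all } q\ge q_{k-1}+\rho.\tag{4}$$

**Lemma 1.** *The function $q_{\rm opt}$ is continuous, and $q^\rho_{\rm opt}(R)\to q_{\rm opt}(R)$ as $\rho\downarrow0$.*

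*Proof.* Take a schedule $U$ with rate in $(R,R+\eta]$. Cut it at the round in which its cumulative rate passes $R$. Perform that round only when an independent public coin succeeds, with the probability that makes the rate exactly $R$. The resulting schedule $U'$ satisfies $I(X;U\mid U')\le\eta$.

Let $X_T$ be $X$ clipped to $[-T,T]$. By Pinsker's inequality, the overlap lost is at most $(T\sqrt{2\eta}+\|X-X_T\|_2)^2$. This proves continuity.

Next we claim that there is $c>0$ such that, for small $\rho$, every $\rho$-schedule of rate at most $R$ satisfies

$$\psi(q_k)\ge q_k+5c\qquad\text{for all }k.\tag{5}$$

Otherwise there are $\rho_j\to0$ and prefixes $U^j$ of such schedules whose overlaps $q^j$ tend to some $q$ with $\psi(q)\le q$. In particular $q\ge\psi(0)>0$. By (4),

$$\mathbb E\big(z_{q^j+\rho_j}-\mathbb E[X\mid U^j]\big)^2=\psi(q^j+\rho_j)-q^j\to0 .$$

Thus $\|\mathbb E[X\mid U^j]-z_q\|_2\to0$. Lower semicontinuity of mutual information gives $I(z_q;z_q)\le R$, so $z_q$ is purely atomic. However, with positive probability $X$ is nondegenerate given $F$. There $z_q$ is a strictly increasing function of $S_{\lambda q}$, which has a density. This contradiction proves (5).

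Now fix a small $\eta$ and take $\rho\le2c\eta$. We turn a $\rho$-schedule into a schedule. An initial public coin makes the node a *helper* with probability $\eta$. Other nodes follow the given rounds, during which helpers are silent.

Insert a helper round after round $k$ if $k=0$, or if $q_k$ has grown by more than $c$ since the last helper round. In it, helpers send a quantization of $z_{(1-\eta)q_k}$ with mean squared error at most $c$. This is allowed because the overall overlap is at least $(1-\eta)q_k$. For small $\eta$, (5) shows that the helpers' overlap becomes at least $q_k+3c$.

Before each ordinary round $l+1$, the overall overlap is therefore at least $(1-\eta)q_l+\eta(q_l+2c)\ge q_l+\rho$. So the ordinary rounds are allowed too.

There are at most $1+1/c$ helper rounds, and their alphabets are bounded in terms of $c$ and $\mathbb EX^4$. Hence $q_{\rm opt}(R+C\eta)\ge(1-\eta)q^\rho_{\rm opt}(R)$, with $C$ independent of $\eta$. Let $\rho\to0$ and then $\eta\to0$. ∎

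## Appendix C. Proof of Theorem 1: Achievability

**Lemma 2.** *Fix a schedule and $\eta>0$. There is a protocol whose round $k$ uses at most $n(R_k+\eta)$ nats with probability tending to one. After round $k$, it can predict with asymptotic loss at most $\mathrm{risk}(\lambda q_k)+\eta$.*

*Proof.* Choose kernels for the messages that produce only histories of positive probability. After round $k$, all machines know the vector $m_k$ with entries $\mathbb E[X\mid U_{\le k}=U_{i,\le k}]$. Put $s_k=\sqrt{\lambda/n}\,Ym_k$. The owner of node $i$ treats $s_{i,k}$ as $S_{\lambda q_k}$, joins successive values by Brownian bridges, and uses the next kernel to obtain $U_{i,k+1}$.

We couple the nodes with independent copies of $(X,F,S,U)$, having the same labels and features, so that all but $o_P(n)$ nodes agree with their copies. Suppose this holds through round $k$. The entries of the $m_j$ are bounded, so for $j,l\le k$, in probability,

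$$\langle x,m_j\rangle/n\to q_j,\qquad \langle m_j,m_l\rangle/n\to q_{\min(j,l)} .$$

Set $q_{-1}=0$ and $m_{-1}=s_{-1}=0$. If $q_k=q_{k-1}$, then $m_k=m_{k-1}$ and there is no new observation.

Otherwise, $G$ has so far been accessed only through $Gm_0,\dots,Gm_{k-1}$, with each direction determined by the preceding history. Given that history, $G$ is still standard Gaussian on the orthogonal complement of these directions. The distinct nonzero $m_j$ have a nonsingular limiting Gram matrix. Hence the projection of $m_k$ on the earlier directions is $m_{k-1}+\sum_{j<k}o_P(1)m_j$.

Given the history, the $s_{i,k}$ are thus independent Gaussians of variance $\lambda(q_k-q_{k-1})+o_P(1)$. Their means are $s_{i,k-1}+\lambda(q_k-q_{k-1})x_i$, up to errors whose mean square over $i$ is $o_P(1)$. Couple each increment maximally with the ideal one, and use the same bridges and messages on agreeing nodes. This completes the induction.

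To convey the messages, split each machine into blocks of $b$ nodes. Apply (T3) to each block, taking as public law the product of the laws of $U_k$ given the nodes' histories. If the codeword is longer than the raw symbols, send a flag and the raw symbols. The $o(n)$ leftover nodes are sent raw.

The lengths are bounded and conditionally independent. Each node's divergence is bounded, and its mean for an ideal copy is $R_k$. Round $k$ therefore costs at most $n(R_k+O(b^{-1}\log b))+o_P(n)$ nats. Take $b$ large. Finally, apply a bounded, nearly optimal predictor to $(f_i,s_{i,k})$. ∎

By Lemma 1, schedules of rate strictly below $R$ approach $q_{\rm opt}(R)$. Apply Lemma 2, and abort with a default prediction if the budget runs out. This gives $\limsup_n\mathrm{Err}_n(R)\le\mathrm{risk}(\lambda q_{\rm opt}(R))$.

## Appendix D. Proof of Theorem 1: Converse

It suffices to treat a finite prediction set. For squared loss, clip labels and predictions to $[-T,T]$ in the loss, round predictions to a grid of mesh $1/T$, and let $T\to\infty$. We may also fix the randomness and assume that exactly $B\le nR/\log2$ bits are sent.

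Let $\Pi_t$ be the first $t$ bits. Let $\Pi=\Pi_{B+1}$ consist of $\Pi_B$ and all predictions, so that $\Pi$ takes $e^{O(n)}$ values. For every $t\le B+1$ there are sets $C_A(\pi)$ with

$$\{\Pi_t=\pi\}=\bigcap_A\{D_A\in C_A(\pi)\}.\tag{6}$$

The $D_A$ are independent given $x$, and by (6) they remain independent given $(x,\Pi_t)$.

Since $\|x_A\|^4\le|A|\sum_ix_i^4$, we can choose $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge n^{-1/16}$ such that $\max_A|A|\le\varepsilon^8n$ and, with probability tending to one,

$$\|x\|^2\le2n,\qquad\max_A\|x_A\|^2\le\varepsilon^8n .$$

Call such an $x$ *regular*. Matrix norms are Frobenius norms unless marked otherwise.

### 1. The directions a transcript constrains

Fix a machine $A$. Write $G_A=W_1$ for a matrix Brownian motion $W$, and put $Z_s=\sqrt{\lambda/n}\,x_Ax^\top+W_s$, so that $Z_1=Y_A$. Let

$$\Xi=\big(f_A,(Z_s)_{\varepsilon^2\le s\le1}\big).$$

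Let $P_x$ be the law of $\Xi$ given $x$. Let $P_0$ be its law when the signal term is removed and the features are drawn from their marginal. Then

$$\mathbb E\big[\mathrm{KL}(P_x\|P_0);\ x\text{ regular}\big]\le|A|\,I(X;F)+\lambda\varepsilon^8n/\varepsilon^2=O(\varepsilon^6n).\tag{7}$$

Let $C$ be a set of values of $D_A$, and let $H\subseteq\mathbb R^n$ be a subspace with projection $P_H$. For matrices $z$ with rows in $H^\perp$, define

$$\varphi_s(f,a,z)=\mathbb P\big((f,\ a+z+W_{1-s}P_H^\perp)\in C\big),\qquad v_s=\nabla_z\log\varphi_s(f_A,\,Z_1P_H,\,Z_sP_H^\perp).$$

Set $v_s=0$ where $\varphi_s=0$. Let $\theta_{i,s}$ be row $i$ of $v_s$ scaled to unit length, or zero if that row vanishes. For $s\ge\varepsilon^2$, this vector is a function of $(C,H,i,s,\Xi)$, with no other dependence on $x$.

**Lemma 3.** *Let $P_0(C)>0$. There is a list $\mathcal L(A,C,H)$ of $e^{O(\varepsilon^4n)}$ vectors in the unit ball of $H^\perp$ with the following property. If $\|y\|^2\le2n$ and $|\langle\theta,y\rangle|\le\varepsilon\sqrt n$ for every $\theta$ in the list, then*

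$$P_0\big(|\langle\theta_{i,s},y\rangle|>3\varepsilon\sqrt n\ \big|\ C\big)\le e^{-\varepsilon^4n},$$

*where $i\in A$ and $s\in[\varepsilon^2,1)$ are uniform.*

*Proof.* The ball of radius $\sqrt{2n}$ has an $\varepsilon\sqrt n$-net of size at most $(5/\varepsilon)^n$. Call a net point $y'$ heavy if $|\langle\theta_{i,s},y'\rangle|>2\varepsilon\sqrt n$ has probability above $e^{-\varepsilon^4n}$ under $P_0(\cdot\mid C)$. Draw $\lceil2ne^{\varepsilon^4n}\log(5/\varepsilon)\rceil$ independent copies of $\theta_{i,s}$ from this law. By a union bound, some outcome contains such a witness for every heavy point. Take that outcome as the list.

If the conclusion fails for $y$, its nearest net point is heavy. The witness then satisfies $|\langle\theta,y\rangle|>\varepsilon\sqrt n$. ∎

### 2. A growing subspace

Put $H_{-1}=\{0\}$. For regular $x$ and $t=0,\dots,B$, start from $H=H_{t-1}$ and repeat the following step. Look for a machine $A$, a one-step extension $\pi'$ of $\Pi_t$, and a vector $\theta\in\mathcal L(A,C_A(\pi'),H)$ with

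$$|\langle\theta,P_H^\perp x\rangle|>\varepsilon\sqrt n .$$

If there is one, adjoin the first such $\theta$ to $H$. When there is none, set $H_t=H$. Put $H_{B+1}=H_B$. For irregular $x$, let every $H_t$ be $\{0\}$. In all cases $H_t$ is a function of $(x,\Pi_t)$.

Each addition raises $\|P_Hx\|^2$ by more than $\varepsilon^2n$, so there are at most $2/\varepsilon^2$ additions in all. At each time there are only $e^{O(\varepsilon^8n)}$ pairs $(A,C_A(\pi'))$, including at the final prediction step. Each addition can therefore be specified in $O(\varepsilon^4n)$ nats.

Fix $\rho\in(0,1)$ and let $K=\lceil2/\rho\rceil$. For $1\le k\le K$, let $\tau_k$ be the first $t\le B$ with $\|P_{H_t}x\|^2>k\rho n$, or $B+1$ if there is none. Thus $\tau_K=B+1$. Define

$$p_k=P_{H_{\tau_k-1}}x,\qquad u_k=P_{H_{\tau_k}}x,\qquad\gamma_k=\lambda\|p_k\|^2/n .$$

Also set $p_0=u_0=0$ and $p_\infty=x$, with $\gamma_0,\gamma_\infty$ defined in the same way. Then

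$$\gamma_{k+1}\le\lambda\big(\|u_k\|^2/n+\rho\big),\qquad0\le k<K.\tag{8}$$

Indeed, $\|p_{k+1}\|^2\le(k+1)\rho n$, and either $\|u_k\|^2\ge k\rho n$ or $p_{k+1}=u_k$.

Round $p_k$ and $u_k$ to points $\tilde p_k$ and $\tilde u_k$ of fixed $1$-nets of the ball of radius $\sqrt{2n}$ in their subspaces. Let $\omega$ record the additions and these net points. It takes $e^{o(n)}$ values, and $(\Pi_B,\omega)$ determines all the rounded vectors.

For each node define

$$N_{i,k}=\sqrt{\lambda/n}\,\langle G_i,p_k\rangle,\qquad U_{i,k}=(\tilde u_k)_i\ \ (k<K),\qquad U_{i,K}=\hat x_i .$$

Let $\nu_n$ be the empirical law of $(x_i,f_i,N_{i,1},\dots,N_{i,K},N_{i,\infty},U_{i,\le K})$. These random measures are tight, since $\mathbb E\|G\|_{\rm op}^2=O(n)$. Take a subsequence attaining the lower limit of the loss, along which $(\nu_n,\gamma)$ converges in distribution to some $(\nu,\gamma)$. In the limit $\gamma_\infty=\lambda$. Write $(X,F,N,U)$ for the coordinates under $\nu$, and put $T_k=\gamma_kX+N_k$.

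**Lemma 4.** *Almost surely, $\nu$ has the following properties.*

*(a) For $0\le k\le K$, the variable $N_\infty-N_k$ is $\mathcal N(0,\lambda-\gamma_k)$ and independent of $\mathcal V_k=(X,F,N_{\le k},U_{\le k})$.*

*(b) $X$ and $U$ are conditionally independent given $(F,T_\infty)$.*

*(c) $I_\nu(X,F,N_{\le K};U_{<K})\le R$.*

*(d) $\gamma_{k+1}\le\lambda\big(1-\mathbb E_\nu(X-U_k)^2+\rho\big)$ for $0\le k<K$, where $U_0=0$.*

Part (d) follows from (8), the identity $\|x-u_k\|^2=\|x\|^2-\|u_k\|^2$, and lower semicontinuity of second moments. We prove the other parts for fixed test functions. Countable families of these give the almost sure statements.

### 3. Proof of Lemma 4(a)

The case $k=0$ holds because $G$ is independent of $(x,f)$. For $k\ge1$, put $\tau=\tau_k$, $H=H_{\tau-1}$ and $y=P_H^\perp x=x-p_k$.

For fixed $x$, the time $\tau$ is a stopping time, and its possible transcripts $\pi$ partition the data into product sets (6). Condition on $\mathcal G=(x,f,\Pi_\tau,GP_H)$. This determines $y$, $N_{i,\le k}$ and $U_{i,\le k}$. Applying (T2) to each machine gives

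$$GP_H^\perp=\tilde G+V,\qquad V=\int_0^1v_s\,ds .$$

Here $\tilde G$ is standard Gaussian with rows in $H^\perp$, given $\mathcal G$. The matrix $v_s$ stacks the drifts defined above for the sets $C_A(\Pi_\tau)$.

We first bound the size of the drift. For fixed $x$ and $\pi$, let $p_\pi=\mathbb P(\Pi_\tau=\pi\mid x,f,GP_H)$, where $H$ is the subspace belonging to $(x,\pi)$. By (T2) and the concavity of $-p\log p$,

$$\mathbb E\Big[\int_0^1\|v_s\|^2ds\,\Big|\,x\Big]=2\sum_\pi\mathbb E[-p_\pi\log p_\pi\mid x]\le-2\sum_\pi\mathbb P(\pi\mid x)\log\mathbb P(\pi\mid x)=O(n).\tag{9}$$

We next bound its alignment with $y$. If $\tau=0$, the drift vanishes. Otherwise, for regular $x$, the construction of $H_{\tau-1}$ ensures that $y$ meets the hypothesis of Lemma 3 for every $C_A=C_A(\Pi_\tau)$.

Given $(x,\Pi_\tau)$, the record $\Xi$ of machine $A$ has law $P_x(\cdot\mid C_A)$. Averaging over $\Pi_\tau$ for fixed $x$,

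$$\mathbb E\,\mathrm{KL}\big(P_x(\cdot\mid C_A)\,\big\|\,P_0(\cdot\mid C_A)\big)=\mathrm{KL}(P_x\|P_0)+\mathbb E\log\frac{P_0(C_A)}{P_x(C_A)}\le\mathrm{KL}(P_x\|P_0).$$

The last step is Jensen's inequality. The ratio has mean at most one, because that mean is a sum of transcript probabilities in the experiment where $A$ receives data from $P_0$.

Now (T1), (7) and Lemma 3 give, uniformly in $A$ and for $i,s$ uniform as in that lemma,

$$\mathbb P\big(|\langle\theta_{i,s},y\rangle|>3\varepsilon\sqrt n,\ x\text{ regular}\big)\le\frac{O(\varepsilon^6n)+\log2}{\varepsilon^4n}\to0 .$$

Since $\|y\|^2\le2n$ for regular $x$, the times $s<\varepsilon^2$ contribute little, and

$$\mathbb E\Big[\frac1{n^2}\sum_i\int_0^1\langle\theta_{i,s},y\rangle^2ds;\ x\text{ regular}\Big]\le11\varepsilon^2+o(1).$$

Together with (9) and Cauchy–Schwarz, this shows that $n^{-1}\sum_i|\langle V_i,y\rangle|/\sqrt n\to0$ in probability.

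Thus $N_{i,\infty}-N_{i,k}$ equals $\sqrt{\lambda/n}\,\langle\tilde G_i,y\rangle$, up to errors whose average size vanishes. Given $\mathcal G$, these last variables are independent $\mathcal N(0,\gamma_\infty-\gamma_k)$. For bounded continuous $b$ and real $\beta$, it follows that

$$\frac1n\sum_ib(x_i,f_i,N_{i,\le k},U_{i,\le k})\Big(e^{\mathrm i\beta(N_{i,\infty}-N_{i,k})}-e^{-\beta^2(\gamma_\infty-\gamma_k)/2}\Big)\to0$$

in probability. This proves (a). ∎

### 4. Proof of Lemma 4(b)

We show that a label has a negligible effect on the transcript through its column of $Y$.

Let $g$ be standard Gaussian, let $\mathcal F$ be a $\sigma$-field, and put $m=\mathbb E[g\mid\mathcal F]$. For all real $a$,

$$-\mathbb E\log\mathbb E\big[e^{-ag-a^2/2}\mid\mathcal F\big]\le\tfrac12a^2\,\mathbb Em^2+C|a|^3 .\tag{10}$$

For $|a|>1$, Jensen's inequality bounds the left side by $a^2/2$. For $|a|\le1$, put $\zeta=g-m$ and $w=\mathbb E[e^{-a\zeta}-1+a\zeta\mid\mathcal F]\ge0$. The left side equals $a^2/2-\mathbb E\log(1+w)$. Then (10) follows from $\log(1+w)\ge w-w^2/2$, the bounds $\mathbb Ew\ge a^2\mathbb E\zeta^2/2-C|a|^3$ and $\mathbb Ew^2\le Ca^4$, and the identity $\mathbb E\zeta^2=1-\mathbb Em^2$.

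Fix $M$, and merge the machines into $M$ groups $J$ of $n/M+o(n)$ nodes each. Let $\mathcal C_J=(x_{J^c},f_J,Y_{J,J^c})$. Given $\mathcal C_J$, the labels in $J$ are independent. Hence

$$I(x_J;\Pi\mid\mathcal C_J)\le\sum_{j\in J}\Big[I(x_j;Y_{JJ}\mid\mathcal C_J,x_{-j})+I(x_j;\Pi\mid D_J,x_{-j})\Big].\tag{11}$$

Bound each term by the divergence from the law obtained when $x_j$ is replaced by zero. The first term is at most $(\lambda/n)\,\mathbb E[x_j^2\|x_J\|^2]=O(1/M)$.

For the second term, put

$$a_{Aj}=\sqrt{\lambda/n}\,x_j\|x_A\|,\qquad g_{Aj}=\langle G_{A,j},x_A\rangle/\|x_A\|,\qquad m_{Aj}=\mathbb E[g_{Aj}\mid x,\Pi],$$

omitting machines with $x_A=0$. By (6), the replacement multiplies the probability of the transcript by

$$\prod_{A\not\subseteq J}\mathbb E\big[e^{-a_{Aj}g_{Aj}-a_{Aj}^2/2}\mid x,\Pi\big].$$

By (10), the second terms of (11), summed over all $J$ and $j$, are at most

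$$\mathbb E\sum_{A,j}\big(a_{Aj}^2m_{Aj}^2+C|a_{Aj}|^3\big).\tag{12}$$

The cubic part is $o(n)$, because $\max_A\|x_A\|^2/n\to0$ in every $L^p$.

For the quadratic part, the $g_{Aj}$ are orthonormal coordinates of $G$. The squared mean of a law is at most twice its divergence from the standard Gaussian. So, uniformly in $x$, the sum $\sum_{A,j}\mathbb E[m_{Aj}^2\mid x]$ is at most twice the entropy of $\Pi$ given $x$, which is $O(n)$. The indices with $x_j^2\le L$ therefore contribute $o(n)$ for fixed $L$. Since $\mathbb E[m_{Aj}^2\mid x]\le1$, the others contribute at most $\lambda n\,\mathbb E[X^2;X^2>L]+o(n)$. Letting $L\to\infty$ shows that (12) is $o(n)$.

The entropy of $\omega$ is $o(n)$. Hence the quantities $I_J=I(x_J;\Pi,\omega\mid\mathcal C_J)$ satisfy

$$\sum_JI_J\le Cn/M+o(n).$$

Let $\phi$ and $b$ be bounded Lipschitz functions. Put $T_j^J=\sqrt{\lambda/n}\sum_{l\notin J}Y_{jl}x_l$ and

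$$E_J=\sum_{j\in J}\big(\phi(x_j)-\mathbb E[\phi(x_j)\mid\mathcal C_J]\big)\,b(f_j,T_j^J,U_{j,\le K}).$$

If $x_J$ were conditionally independent of $(\Pi,\omega)$ given $\mathcal C_J$, Hoeffding's inequality would give $\mathbb E\exp(E_J^2/(C|J|))\le2$. Under the true law, Donsker–Varadhan then gives $\mathbb EE_J^2\le C|J|(I_J+1)$. Therefore

$$\frac1n\sum_J\mathbb E|E_J|\le C/\sqrt M+o(1).$$

The law of $x_j$ given $\mathcal C_J$ is the single-node posterior for the observation $(f_j,T_j^J)$ at SNR $\lambda\|x_{J^c}\|^2/n$. Let $n\to\infty$ and then $M\to\infty$. This SNR tends to $\lambda$, and $T_j^J-(\gamma_\infty x_j+N_{j,\infty})\to0$ in probability. The posterior is continuous in both quantities. Writing $\bar\phi(F,S_\lambda)=\mathbb E[\phi(X)\mid F,S_\lambda]$, we obtain

$$\mathbb E_\nu\big[(\phi(X)-\bar\phi(F,T_\infty))\,b(F,T_\infty,U)\big]=0 .$$

The function $\bar\phi$ need not be continuous in $F$. The passage to $\nu$ is still valid, because the law of $(f_j,\gamma_\infty x_j+N_{j,\infty})$ converges in total variation to that of $(F,S_\lambda)$. So $\bar\phi$ may be approximated in $L^1$ by continuous functions. This proves (b). ∎

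### 5. Proof of Lemma 4(c)

Replacing $p_k$ by $\tilde p_k$ does not change $\nu$, since $\|G\|_{\rm op}=O_P(\sqrt n)$. Fix one possible value of $(\Pi_B,\omega)$, without conditioning on it. The rounded vectors are then deterministic. The tuples

$$\xi_i=\big(x_i,\ f_i,\ (\sqrt{\lambda/n}\,\langle G_i,\tilde p_k\rangle)_{k\le K}\big)$$

are independent, with a common law $P'$ that depends continuously on the normalized Gram matrix of the $\tilde p_k$. For bounded Lipschitz $\phi$, the exponential of

$$\sum_i\Big[\phi(\xi_i,U_{i,<K})-\log\mathbb E_{\xi\sim P'}e^{\phi(\xi,U_{i,<K})}\Big]$$

has mean one.

There are at most $e^{nR+o(n)}$ values of $(\Pi_B,\omega)$. By Markov's inequality and a union bound, with probability tending to one the sum is at most $nR+o(n)$ for all of them, including the realized value. Passing to the limit and using Jensen's inequality gives

$$\mathbb E_\nu\phi-\log\mathbb E_{P'\otimes\nu_U}e^\phi\le R,$$

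where $\nu_U$ is the law of $U_{<K}$. By Donsker–Varadhan, the law of $(X,F,N_{\le K},U_{<K})$ has divergence at most $R$ from the product $P'\otimes\nu_U$. This implies (c). ∎

### 6. From the limit law to a schedule

Fix a realization of $(\nu,\gamma)$ satisfying Lemma 4. Apply (a) at $k$ and at $k+1$, and divide the conditional characteristic functions given $\mathcal V_k$. This yields

$$N_{k+1}-N_k\sim\mathcal N(0,\gamma_{k+1}-\gamma_k),\quad\text{independently of }\mathcal V_k.\tag{13}$$

We claim also that

$$X\text{ and }U_{\le k}\text{ are conditionally independent given }(F,T_k).\tag{14}$$

Define a probability measure $\nu^\circ$ by $d\nu^\circ/d\nu=\exp(-XT_\infty+\lambda X^2/2)$. Under $\nu^\circ$, the variable $T_\infty$ is independent of $(X,F)$. By (b), the pair $(T_\infty,U)$ is then independent of $X$ given $F$.

By (a), under $\nu^\circ$ the difference $T_\infty-T_k$ is a centered Gaussian independent of $\mathcal V_k$. Dividing characteristic functions shows that $(T_k,U_{\le k})$ is independent of $X$ given $F$ under $\nu^\circ$. On $\mathcal V_k$ we have $d\nu/d\nu^\circ=\exp(XT_k-\gamma_kX^2/2)$, so Bayes' rule gives (14).

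Now quantize $U_1,\dots,U_{K-1}$ to finite sets. This preserves (c), (13) and (14). By (d), a fine enough quantization has overlaps that satisfy $\gamma_{k+1}\le\lambda(q_k+2\rho)$.

On the single-node space, draw $U_k'$ from the $\nu$-law of $U_k$ given $(U_{<k},F,T_k)$, evaluated at $(U'_{<k},F,S_{\gamma_k})$. By (13), (14) and induction, $(X,F,S_{\gamma_k},U'_{\le k})$ has the law of $(X,F,T_k,U_{\le k})$. So $U'_1,\dots,U'_{K-1}$ is a $2\rho$-schedule. By (c), its rate is

$$\sum_{k<K}I_\nu(F,T_k;U_k\mid U_{<k})\le R .$$

Consequently $\gamma_K\le\lambda(q_{\rm opt}^{2\rho}(R)+2\rho)$.

By (14) with $k=K$, the prediction satisfies $\mathbb E_\nu\ell(X,U_K)\ge\mathrm{risk}(\gamma_K)$. The loss is bounded and continuous, so

$$\liminf_n\mathrm{Err}_n(R)\ge\mathrm{risk}\big(\lambda(q_{\rm opt}^{2\rho}(R)+2\rho)\big).$$

Let $\rho\downarrow0$ and apply Lemma 1. This completes the proof of Theorem 1. ∎

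## Appendix E. Proofs of Theorems 2–4

**Proof of Theorem 2.** By (4), every schedule satisfies $q_k\le\psi(q_{k-1})$. Hence $q_{\rm opt}\le q_*$. The solution of (2) increases to $q_*$ because $\psi$ is Lipschitz.

By (4), $\mathbb E(z_{q_{k-1}}-\mu_{k-1})^2=\Delta_k$. The capacity bound for the Gaussian channel (1) then gives $R_k\le-\frac12\log(1-\alpha)$. Linear estimation from the unquantized output raises the overlap by $\alpha\Delta_k$, so the quantizer required in Section IV exists. If $\Delta_k=0$, the overlap has reached $q_*$ and no further message is needed.

The map $q\mapsto q+\alpha(1-\alpha)(\psi(q)-q)$ is increasing. The overlaps therefore dominate the Euler iterates of (2) with step $\alpha(1-\alpha)/2$. As $\alpha\to0$, the ratio of this step to $-\frac12\log(1-\alpha)$ tends to one, and the iterates converge to $\bar q$ uniformly on bounded intervals. This proves $q_{\rm opt}\ge\bar q$.

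Choose $R_0$ with $\mathrm{risk}(\lambda\bar q(R_0))\le\mathrm{risk}(\lambda q_*)+\eta/2$. Take $\alpha$ small and run enough layers to cover $[0,R_0]$. Lemma 2, with coding overhead at most $\alpha^2$ per round, gives the stated guarantee. ∎

The remaining converses use one lemma.

**Lemma 5.** *Let $V_0=0$ and $0=v_0<v_1\le v_2\le\cdots$. Suppose that $V_k-V_{k-1}\sim\mathcal N(0,v_k-v_{k-1})$ is independent of $(V_{k-1},U_0,\dots,U_{k-1})$, and that $I(V_k;U_k\mid U_0,\dots,U_{k-1})\le R_k$. Define*

$$\sigma_0=0,\qquad\sigma_k=e^{-2R_k}\sigma_{k-1}+(1-e^{-2R_k})v_k .$$

*Then $\mathbb E\big(\mathbb E[V_k\mid U_0,\dots,U_k]^2\big)\le\sigma_k\le v_k$.*

*Proof.* We show by induction that $\mathsf N(V_k\mid U_0,\dots,U_k)\ge v_k-\sigma_k$. By (T4), the entropy power before $U_k$ is revealed is at least $v_k-\sigma_{k-1}$. Revealing $U_k$ multiplies it by at least $e^{-2R_k}$, which leaves at least $v_k-\sigma_k$. The variance bound in (T4) gives the first inequality. The second is immediate from the recursion. ∎

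**Proof of Theorem 3.** Here $\psi(q)=(h+\lambda q)/(1+h+\lambda q)$ and $\mathrm{risk}(\gamma)=1/(1+h+\gamma)$. The process $z_q$ is a Gaussian martingale. Given a schedule, apply Lemma 5 with $V_k=z_{q_{k-1}}$, $v_k=\psi(q_{k-1})$ and constant $U_0$. By (4), $q_k\le\sigma_k$, and so

$$\sigma_k\le e^{-2R_k}\sigma_{k-1}+(1-e^{-2R_k})\psi(\sigma_{k-1}).$$

On the other hand, (2) gives

$$\bar q(t+r)=e^{-2r}\bar q(t)+\int_0^r2e^{-2(r-u)}\psi(\bar q(t+u))\,du\ \ge\ e^{-2r}\bar q(t)+(1-e^{-2r})\psi(\bar q(t)).$$

By induction, $q_k\le\sigma_k\le\bar q(R_1+\dots+R_k)$. With Theorem 2, this gives $q_{\rm opt}=\bar q$, and Theorem 1 gives the error.

Finally,

$$\psi(q)-q=\frac{\lambda(q_+-q)(q-q_-)}{1+h+\lambda q} .$$

Integrating $dR=dq/(2(\psi(q)-q))$ by partial fractions gives (3). ∎

**Proof of Theorem 4.** Define $\gamma_e\in(0,\lambda q_\circ)$ by $e=\Phi(-\sqrt{\gamma_e})$. The target is met exactly when $h+\lambda q_{\rm opt}(R)\ge\gamma_e$.

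*Upper bound.* By Theorem 2, the budget $\frac12\int_0^{\gamma_e/\lambda}dq/(\psi(q)-q)$ suffices. Fix a small $\eta$. On $[\eta,\gamma_e/\lambda]$ the integrand stays bounded as $h\to0$. On $[0,\eta]$, linear estimation gives $\psi(q)\ge(h+\lambda q)/(1+h+\lambda\eta)$. The budget is therefore at most

$$\frac{\log(1/h)}{2\big(\lambda/(1+h+\lambda\eta)-1\big)}+O_\eta(1).$$

*Lower bound.* Take a schedule and put $v_k=h+\lambda q_{k-1}$. Write

$$T_k=\sqrt h\,F+S_{\lambda q_{k-1}}=v_kX+V_k ,$$

so that $z_{q_{k-1}}=\tanh T_k$. Lemma 5 applies to these $V_k$ with $U_0=X$.

We have $\mathbb E[T_k\tanh T_k]=\mathbb E[T_kX]=v_k$ and $\mathbb E\tanh^2T_k\le\mathbb ET_k^2=v_k+v_k^2$. Thus $\|\tanh T_k-T_k\|_2\le\sqrt2\,v_k$, and so $\|\tanh T_k-V_k\|_2\le3v_k$. By (4) and Lemma 5,

$$q_k\le(\sqrt{\sigma_k}+3v_k)^2 .$$

Fix $\eta>0$ with $\eta^2<\gamma_e$ and $15\lambda\eta<1$. Put $c=1/(1-15\lambda\eta)$ and let $h\le\eta^2$. Whenever $v_k\le\eta^2$, we get $q_k\le\sigma_k+15\eta v_k$. Since $v_k\le v_{k+1}$, this implies

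$$v_{k+1}\le c(h+\lambda\sigma_k).\tag{15}$$

This inequality also holds for $k=0$.

If budget $R$ meets the target, some schedule of rate at most $R$ has a first index $k_*$ with $v_{k_*+1}>\eta^2$. Put $w_k=ch+(c\lambda-1)\sigma_k$. For $1\le k\le k_*$, (15) gives

$$\sigma_k-\sigma_{k-1}\le2R_k(v_k-\sigma_{k-1})\le2R_kw_{k-1}.$$

Hence $w_{k_*}\le ch\,e^{2(c\lambda-1)R}$. By (15) at $k_*$, the number $w_{k_*}$ is bounded below by a positive constant as $h\to0$. Therefore

$$R\ge\frac{\log(1/h)}{2(c\lambda-1)}-O_\eta(1).$$

Let $h\to0$ and then $\eta\to0$ in both bounds. ∎
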